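\documentclass[letterpaper,10pt,journal,onecolumn,final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\unom}{u_{\mathrm{nom}}}
\newcommand{\usafe}{u_{\mathrm{safe}}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\huge A Sharp Speed Threshold for Margin-Optimal,\\ Distance-Certified Safe Control of Velocity-Actuated Robots}
\author{Claude}
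\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study a robot that must keep a distance $d$ from unknown obstacles. Their boundary moves at speed at most $v$ and is observed through periodic point clouds with coverage error $\delta$ and noise $\eta$, where $\eta\le\delta$ and $\eta<d$.
A recent controller of Zarabini, Di Gregorio and Notarstefano certifies this distance, assuming that its quadratic program remains feasible and that every scan covers the whole boundary.
We construct a twice continuously differentiable barrier whose margin is, up to arbitrarily small tolerances in distance and time, the smallest that a causal certificate can guarantee.
We then prove feasibility under bounded inputs. Suppose that the robot can realize every velocity of norm at most $V$, and that the distance to the obstacles has slope at least $\mu$ on a sufficiently wide band. The quadratic program stays strictly feasible, and the robot stays safe, if
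\[
\frac vV<\cos\Big(\arccos\mu+\arccos\frac{d-\eta}{d+\delta}\Big).
\]
The constant is sharp for moving obstacles in dimension at least two: above it, no sound certificate whose margin is close enough to optimal can always be kept invariant.
Under explicit bounds on memory and sensing range, the closed-loop guarantee also holds for an onboard sensor subject to occlusions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A robot in an unmapped environment has to derive its safety constraints from sensor data. Control Barrier Functions (CBFs) enforce such constraints through a quadratic program (QP) that corrects a nominal input \cite{ames}. The guarantee lasts only as long as the QP has a solution. With bounded inputs this is a real restriction, because a new measurement can move the constraint faster than the robot can follow.

Safari and Hoagg \cite{safari} merge barriers from successive scans by a time-varying soft maximum. They treat any relative degree, with unbounded inputs, and assume that the input coefficient of the merged barrier does not vanish on the relevant part of its boundary.
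Zarabini, Di Gregorio and Notarstefano \cite{source} build scan barriers from Gaussian Processes (GPs) and calibrate them against sampling error and obstacle motion. Their main theorem states that the resulting $C^1$ barrier certifies a prescribed distance from the true boundary. It yields forward invariance under the hypothesis that the QP is always feasible and has unique, forward-complete closed-loop solutions. It also requires exact samples that cover the whole boundary.

Feasibility has been proved in neighboring settings. Alan and De Schutter \cite{alan} show that a soft minimum is a CBF when its constituents satisfy a strict safety condition. Kim et al.\ \cite{kim} obtain recursive feasibility among hidden moving obstacles, given a verified terminal set and provided that the state is certified again after each update. Wu et al.\ \cite{wu} design a feasible Lipschitz controller for disjoint convex obstacles from continuously available finite-range measurements. These works allow dynamics that we do not treat. For kinematic robots, Berkane \cite{berkane} assumes obstacles of positive reach, and Matveev, Hoy and Savkin \cite{matveev} give speed conditions for reactive navigation among moving obstacles.
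To our knowledge, two questions remain open for barriers built from sampled scans: (i) how small the margin can be, and (ii) how fast the robot must be to keep a set with that margin invariant.

We answer both questions in the model of \cite{source}, extended to bounded noise. There are three contributions.
First, we construct a $C^2$ barrier with a two-sided distance certificate, and we show that its margin is optimal in the worst case, up to arbitrarily small tolerances. This needs no assumption on the shape of the obstacles.
Second, for velocity-actuated robots, we replace the feasibility hypothesis of \cite{source} by explicit inequalities. They involve the speeds, the sensor errors, and a lower bound on the slope of the distance function in a band around the obstacles. For wide bands they give the speed threshold in the abstract, and we prove a matching lower bound for certificates of nearly optimal margin. Closed-loop solutions are unique when the input set is a box or a ball.
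Third, when the memory of the barrier is short enough and the sensing range is long enough, we remove the complete-coverage assumption from the closed-loop guarantee.

Several ingredients are known. The slope condition is a $\mu$-reach condition, due to Chazal, Cohen-Steiner and Lieutier \cite{ccl}, in the offset form used in \cite{lw}. Transferring a slope bound to a nearby set through the semiconcavity of squared distance is the idea behind the critical point stability theorem of \cite{ccl}. Separate coverage and noise parameters are used in \cite{attali}. Log-sum-exp composition is standard for CBFs \cite{molnar}, and logarithms of GP fields serve as distance estimates in \cite{loggpis}. Inflating an observation in proportion to its age is common in occupancy prediction \cite{kim}. Our smooth maximum is the threshold of the entmax map \cite{entmax}. The main new step is to show that all scans contributing to the barrier share one escape direction, with a loss in slope that does not grow with their difference in age.

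Section~\ref{sec:prelim} gives preliminaries, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} describes the controller and the main results, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:example} evaluates the conditions for a unicycle. Supporting results are proved in the Appendix.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\dist(p,A)$ for the distance from $p$ to $A$, $d_{\mathrm H}$ for the Hausdorff distance, and $e_1,e_2$ for the first two coordinate vectors. An $s$-net of a compact set $A$ is a finite subset of $A$ that comes within $s$ of every point of $A$. We put $s_+:=\max\{s,0\}$ and $\psi(s):=s_+^3$, which is a $C^2$ function.

\section{Preliminaries}\label{sec:prelim}

\subsection{Preliminaries on Distance Functions}
Let $A\subset\R^{n_p}$ be closed and nonempty. The \emph{slope} of the distance to $A$ at $p\notin A$ is
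\[
\operatorname{sl}_A(p):=\limsup_{q\to p}\frac{(\dist(q,A)-\dist(p,A))_+}{\|q-p\|}\in[0,1].
\]
It is the largest rate at which a point moving at unit speed can gain clearance. It equals $1$ where the nearest point of $A$ is unique. On the bisector of a free wedge of opening angle $\theta\le\pi$, it equals $\sin(\theta/2)$.

\subsection{Preliminaries on Control Barrier Functions}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in\cX,\quad u\in\cU,
\end{equation}
where $\cX\subseteq\R^{n_x}$ is open, $f$ and $g$ are locally Lipschitz, and $\cU\subset\R^{n_u}$ is nonempty, compact and convex. A locally Lipschitz nominal policy $\unom(t,x)\in\cU$ is given. For a $C^1$ function $H(t,x)$ and a gain $\gamma>0$, the CBF-QP is
\begin{equation}\label{eq:qp}
\usafe(t,x)=\arg\min_{u\in\cU}\tfrac12\|u-\unom(t,x)\|^2
\quad\text{s.t.}\quad \partial_tH+\nabla_xH^\top(f(x)+g(x)u)\ge-\gamma H .
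\end{equation}
It is \emph{strictly feasible} at $(t,x)$ if some $u\in\cU$ satisfies the inequality strictly. Along any solution that satisfies the inequality, $e^{\gamma t}H$ is nondecreasing, so
\begin{equation}\label{eq:decay}
H(t,x(t))\ge e^{-\gamma t}H(0,x(0)).
\end{equation}
The certified set is $\cC(t):=\{x\in\cX: H(t,x)\ge0\}$.

\section{Problem Formulation:\\ Feasible Distance-Certified Safe Control}\label{sec:problem}

A $C^2$ map $P:\cX\to\R^{n_p}$ gives the protected point of the robot. The obstacles form a closed set $\cO(t)\subset\R^{n_p}$ with nonempty compact boundary. Put $\rho(t,p):=\dist(p,\partial\cO(t))$ and, for a given $d>0$,
\[
\cS_d(t):=\{x\in\cX:\ \rho(t,P(x))\ge d,\ P(x)\notin\cO(t)\}.
\]

\begin{assumption}[Motion]\label{ass:motion}
There are constants $v_o,v\ge0$, with $v$ known, such that $d_{\mathrm H}(\cO(t),\cO(s))\le v_o|t-s|$ and $d_{\mathrm H}(\partial\cO(t),\partial\cO(s))\le v|t-s|$ for all $s,t\ge0$.\done
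\end{assumption}

In particular, $\rho(\cdot,p)$ is $v$-Lipschitz. At the times $t_k=kT$, $k=0,1,\dots$, the sensor returns a finite set $X_k=\{p_1^k,\dots,p_{N_k}^k\}$. Fix known constants $\delta>0$ and $\eta\in[0,\delta]$ with $\eta<d$.

\begin{assumption}[Scans]\label{ass:scans}
For every $k$: (a) each point of $\partial\cO(t_k)$ is within $\delta$ of $X_k$; (b) each point of $X_k$ is within $\eta$ of $\partial\cO(t_k)$.\done
\end{assumption}

For $\eta=0$ these are the assumptions of \cite{source}, with a uniform coverage bound. They cannot imply feasibility, since they allow an unactuated robot, or two parallel walls that close on it. We therefore add two conditions. Neither refers to the barrier or to the scans.

\begin{assumption}[Slope]\label{ass:slope}
There are $\mu\in(0,1]$ and $R\in(d,\infty]$ such that $\operatorname{sl}_{\cO(t)}(p)\ge\mu$ whenever $d\le\dist(p,\cO(t))<R$.\done
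\end{assumption}

\begin{assumption}[Velocity actuation]\label{ass:act}
There is $V>0$ such that, for all $x\in\cX$ and $\|\xi\|\le V$, some $u\in\cU$ gives $\frac{\partial P}{\partial x}(x)(f(x)+g(x)u)=\xi$. Open-loop solutions of \eqref{eq:plant} exist for all time under measurable inputs with values in $\cU$.\done
\end{assumption}

Convex obstacles at mutual distance at least $2R$ satisfy Assumption~\ref{ass:slope} with $\mu=1$. Smaller values of $\mu$ admit inner corners and overlapping obstacles. Assumption~\ref{ass:act} covers the single integrator and the unicycle with a look-ahead point used in \cite{source}. We define
\begin{equation}\label{eq:angles}
\alpha:=\arccos\mu\in[0,\tfrac\pi2),\qquad
\varphi:=\arccos\frac{d-\eta}{d+\delta}\in(0,\tfrac\pi2).
\end{equation}

\begin{problem}\label{prob}
Construct from past scans a differentiable barrier $H$ such that $H\ge0$ certifies the distance $d$, with the smallest possible margin. Determine the speed $V$ needed for \eqref{eq:qp} to remain feasible and to keep $x(t)\in\cC(t)\cap\cS_d(t)$.
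\end{problem}

The following terms make optimality precise. A \emph{scenario} is an obstacle motion together with scans satisfying Assumptions~\ref{ass:motion} and~\ref{ass:scans}. A \emph{certificate} is any rule that assigns a set $K(t)\subseteq\R^{n_p}$ to the time $t$ and the scans received up to $t$. It may depend on all the constants above. The certificate
\begin{itemize}
\item is \emph{sound} if, in every scenario, $p\in K(t)$ implies $\rho(t,p)\ge d$;
\item has \emph{margin $D$ at time $t$} if, in every scenario, $K(t)$ contains all $p\notin\cO(t)$ with $\rho(t,p)\ge D$;
\item is \emph{viable} if, in every scenario satisfying Assumption~\ref{ass:slope}, each point of $K(0)\setminus\cO(0)$ starts a $V$-Lipschitz curve with $p(t)\in K(t)$ for all $t\ge0$.
\end{itemize}

\section{Margin-Optimal Safe Controller:\\ Strategy Description and Safety Guarantee}\label{sec:main}

The controller turns each scan into a smooth lower bound on the clearance, lowers this bound as the scan ages, and takes a smooth maximum over the stored scans. A maximum never decreases when a scan is added. The only decrease comes from aging, and its rate is under our control.

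Fix a smoothing tolerance $\eps>0$, an activation width $\lambda>0$, an entry time $\sigma\in(0,T)$, a memory $\tau>\sigma+T$ and a retirement rate $\kappa>0$. Put
\[
\Delta:=\delta+\eta+3\eps .
\]
Scans enter and leave through a $C^2$ \emph{age penalty} $\chi:(0,\tau)\to[0,\infty)$. We use the following properties.
\begin{itemize}
\item[(P1)] $\chi$ is nonincreasing on $(0,\sigma]$, zero on $[\sigma,\sigma+T]$, nondecreasing on $[\sigma,\tau)$, and tends to $\infty$ at $0$ and at $\tau$.
\item[(P2)] $\chi'(a)\le-2V$ whenever $a<\sigma$ and $\chi(a)\ge\eps$.
\item[(P3)] $\chi'(a)\le\kappa$ whenever $\chi(a)\le\Delta$.
\end{itemize}
The first scan needs no entry phase. We set $\chi_0=0$ on $[0,\sigma]$, $\chi_0=\chi$ on $(\sigma,\tau)$, and $\chi_k=\chi$ for $k\ge1$. The age of scan $k$ is $a_k:=t-t_k$. The stored scans are $\cI(t):=\{k:0<a_k<\tau\}$ for $t>0$, and $\cI(0):=\{0\}$. The \emph{reference scan} $k_\star:=\lfloor(t-\sigma)_+/T\rfloor$ is always stored and has zero penalty. Its age $a_\star(t)$ is less than $T+\sigma$.

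\begin{algorithm}[H]
\caption{Margin-Optimal Distance-Certified Safe Controller}\label{alg}
\begin{algorithmic}[1]
\State When $X_k$ arrives, set $\beta_k=\log(2N_k)/\eps^2$ and
\begin{equation}\label{eq:r}
r_k(p)=\Big[-\frac1{\beta_k}\log\Big(\frac1{2N_k}\sum_{i=1}^{N_k}e^{-\beta_k\|p-p_i^k\|^2}\Big)\Big]^{1/2}.
\end{equation}
\State For $k\in\cI(t)$, form the scan barrier
\begin{equation}\label{eq:h}
h_k(t,p)=r_k(p)-(d+\delta+\eps)-va_k-\chi_k(a_k).
\end{equation}
\State Let $B(t,p)$ be the unique solution of the scalar equation
\begin{equation}\label{eq:B}
\sum_{k\in\cI(t)}\psi\Big(\frac{h_k(t,p)-B}{\eps}\Big)=1 .
\end{equation}
\State Set $H(t,x)=1-\psi\big(1-B(t,P(x))/\lambda\big)$.
\State Apply the input $\usafe(t,x)$ given by \eqref{eq:qp}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Feasible Distance-Certified Safe Controller]\label{thm:main}
Let Assumptions~\ref{ass:motion} and~\ref{ass:scans} hold. Let $H$ be given by Algorithm~\ref{alg}, with any $\gamma>0$ and a penalty satisfying (P1).
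\begin{enumerate}
\item \textbf{Geometric Certification:} $H$ is $C^2$. With $D(t):=d+\delta+\eta+2va_\star(t)+2\eps$,
\begin{equation}\label{eq:cert}
\rho(t,P(x))\ge D(t)\ \implies\ H(t,x)\ge0\ \implies\ \rho(t,P(x))\ge d
\end{equation}
for all $t\ge0$ and $x\in\cX$. Moreover, $\usafe=\unom$ wherever $\rho(t,P(x))\ge D(t)+\lambda$.
\end{enumerate}
Suppose in addition that Assumptions~\ref{ass:slope} and~\ref{ass:act}, (P2) and (P3) hold. Suppose also that, for some $L>\Delta/\mu$,
\begin{equation}\label{eq:cond}
mV>v+\kappa,\qquad R\ge d+\lambda+\Delta+\mu L+v\tau,
\end{equation}
where
\begin{equation}\label{eq:m}
\nu:=\mu-\frac\Delta L,\qquad m:=\nu-\frac{(1-\nu^2)L}{2(d+\delta)} .
\end{equation}
\begin{enumerate}\setcounter{enumi}{1}
\item \textbf{Feasibility:} The QP \eqref{eq:qp} is strictly feasible at every $(t,x)$ with $x\in\cC(t)$ and $P(x)\notin\cO(t)$. Near these points $\usafe$ is continuous. It is locally Lipschitz there if $\cU$ is a box or a Euclidean ball.
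\item \textbf{Forward Invariance:} Let $x(0)\in\cC(0)$ with $P(x(0))\notin\cO(0)$. A closed-loop solution exists. Every maximal solution is defined for all $t\ge0$ and satisfies \eqref{eq:decay} and $x(t)\in\cC(t)\cap\cS_d(t)$. The solution is unique if $\cU$ is a box or a Euclidean ball.\done
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proofmain}. The next result, proved in Appendix~\ref{app:tuning}, shows when the hypotheses can be met.

\begin{proposition}[Choice of Parameters]\label{prop:tuning}
A penalty satisfying (P1)--(P3) exists whenever $\tau>\sigma+T+\Delta/\kappa$. This inequality and \eqref{eq:cond} can be met together, with $L>\Delta/\mu$ and arbitrarily small $\eps,\sigma,\lambda$, in each of the following cases.
\begin{enumerate}
\item $v<V\cos(\alpha+\varphi)$ and $R\ge R_0$, where $R_0<\infty$ depends only on $d,\delta,\eta,\mu,v,V,T$.
\item $v<\mu V$, the value $R>d$ is arbitrary, and $\delta$ and $T$ are small enough in terms of $d,\mu,v,V,R$.\done
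\end{enumerate}
\end{proposition}

The margin and both speed conditions are sharp.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $n_p\ge2$ and $v>0$. The following hold for every $T>0$ and $R\in(d,\infty]$.
\begin{enumerate}
\item \textbf{Margin:} If a sound certificate has margin $D$ at time $t$, then
\[
D\ge D_{\min}(t):=d+\delta+\eta+2v\,(t-T\lfloor t/T\rfloor).
\]
\item \textbf{Speed at Optimal Margin:} If $v>V\cos(\alpha+\varphi)$, there is $\eps_0>0$, independent of $T$ and $R$, such that no sound certificate with margin $D_{\min}(0)+\eps_0$ at time $0$ is viable.
\item \textbf{Speed at Any Margin:} Let $v>\mu V$ and $D\ge d$. There are obstacles satisfying Assumptions~\ref{ass:motion} and~\ref{ass:slope}, and a point $p_0$ with $\dist(p_0,\cO(0))\ge D$, such that every $V$-Lipschitz curve from $p_0$ has $\rho(t,p(t))<d$ at some time.\done
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:prooflower}. To compare the two theorems, apply Theorem~\ref{thm:main} to $\dot p=u$, $\|u\|\le V$, and let $K(t)=\{p:B(t,p)\ge0\}$. This certificate is sound. Its margin is $D(t)=D_{\min}(t)+2\eps$ at all times outside the entry intervals $[t_k,t_k+\sigma)$, $k\ge1$. It is viable in case 1 of Proposition~\ref{prop:tuning}. Hence, for wide bands, $\cos(\alpha+\varphi)$ is the exact threshold on $v/V$ for viability with margin arbitrarily close to optimal. We make no claim at equality.

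Finally, consider a sensor of range $R_s$ located at $o_k:=P(x(t_k))$. A point $y\in\partial\cO(t_k)$ is \emph{visible} if $\|y-o_k\|\le R_s$ and the segment $[o_k,y)$ does not meet $\cO(t_k)$. For an empty scan we set $r_k\equiv R_s$.

\begin{corollary}[Onboard Sensing]\label{cor:onboard}
Keep all hypotheses of Theorem~\ref{thm:main}, but require Assumption~\ref{ass:scans}(a) only for visible points. Suppose that the protected point has speed at most $\bar V$ under all inputs in $\cU$, and that
\[
\bar V\tau\le d,\qquad R_s\ge d+\sup_{t\ge0}D(t)+\lambda+v\tau .
\]
Then the conclusions of part 3 of Theorem~\ref{thm:main} hold for every $x(0)\in\cC(0)\cap\cS_d(0)$, and the QP is strictly feasible along the solution.\done
\end{corollary}

The proof is given in Appendix~\ref{app:onboard}.

\begin{remark}[Relation to \cite{source}]
Part 1 of Theorem~\ref{thm:main}, with \eqref{eq:decay} and Lemma~\ref{lem:geom}(a) below, gives all conclusions of \cite[Theorem~1]{source} for the new barrier when feasibility and well-posedness are assumed, as they are there. Assumptions~\ref{ass:slope} and~\ref{ass:act} are not needed for this. If the coverage bound varies between scans, one can use it in place of $\delta$ in \eqref{eq:h} without changing the proof of the second implication in \eqref{eq:cert}.

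The averaged barrier of \cite{source} can be infeasible even for static obstacles. It uses a horizon $\tau_M$, and a one-point scan certifies the points at distance at least $\bar r:=d+\delta+v\tau_M$ from that point. Take $\cO=\{0,\delta e_1\}$, $X_0=\{0\}$ and $X_k=\{\delta e_1\}$ for $k\ge1$. The point $\bar re_1$ is certified at time $0$, and it is at distance $\delta$ from the set certified at time $\tau_M$. The hypothesis of \cite[Theorem~1]{source} thus fails if $\bar V\tau_M<\delta$. Otherwise $\bar r\ge d+\delta+v\delta/\bar V$, however small $T$ is.\done
\end{remark}

\section{Theoretical Analysis}\label{sec:analysis}

We first study one scan, then the composition over time, and then the escape direction. The two theorems are proved last.

\subsection{Gaussian Distance Estimates}
The function $r_k$ is a monotone transform of the plain average of the single-observation GP means of \cite{source}, taken with length scale $(2\beta_k)^{-1/2}$. We do not interpret it as a posterior mean. Its useful property is that it keeps the semiconcavity of a true distance function.

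\begin{lemma}[Scan Estimate]\label{lem:scan}
The function $r_k$ is smooth and $\|\nabla r_k\|\le1$. For all $p$ and $q$,
\begin{gather}
\dist(p,X_k)<r_k(p)\le\dist(p,X_k)+\eps,\label{eq:sandwich}\\
r_k(q)^2\le r_k(p)^2+2r_k(p)\nabla r_k(p)^\top(q-p)+\|q-p\|^2.\label{eq:semi}
\end{gather}
\end{lemma}
The proof is given in Appendix~\ref{app:scan}.

We say that scan $k$ \emph{covers} $p$ if $\dist(p,X_k)\le\rho(t_k,p)+\delta$. Under Assumption~\ref{ass:scans}(a), every scan covers every point. We use that assumption only in this pointwise form. Assumption~\ref{ass:scans}(b) and \eqref{eq:sandwich} give
\begin{align}
r_k(p)&>\rho(t_k,p)-\eta&&\text{for all }p,\label{eq:low}\\
h_k(t,p)&\le\rho(t_k,p)-d-va_k-\chi_k(a_k)&&\text{if scan $k$ covers }p.\label{eq:up}
\end{align}

\subsection{Two-Sided Distance Certificate}
A stored scan $k$ is \emph{active} at $(t,p)$ if $h_k(t,p)>B(t,p)$.

\begin{lemma}[Composite Barrier]\label{lem:comp}
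Under (P1), $B$ is well defined and $C^2$, and
\begin{equation}\label{eq:max}
\max_{k\in\cI(t)}h_k-\eps\le B<\max_{k\in\cI(t)}h_k .
\end{equation}
The vector $(\partial_tB,\nabla_pB)$ is a convex combination of the vectors $(\partial_th_k,\nabla_ph_k)$ of the active scans. Under Assumptions~\ref{ass:motion} and~\ref{ass:scans}(b), we have $B(t,p)>\rho(t,p)-D(t)$. If, in addition, all stored scans cover $p$, then $B(t,p)<\rho(t,p)-d$.\done
\end{lemma}
The proof is given in Appendix~\ref{app:comp}.

\subsection{A Common Escape Direction}
We need two facts about the true obstacles. They are proved in Appendix~\ref{app:geom}.

\begin{lemma}[Obstacle Geometry]\label{lem:geom}
(a) Let Assumption~\ref{ass:motion} hold, and let a continuous curve satisfy $\rho(s,p(s))\ge d$ on an interval. Then $p(s)\in\cO(s)$ either for all $s$ in the interval or for none.

(b) Let Assumption~\ref{ass:slope} hold, let $\dist(p,\cO(s))\ge d$, and let $L>0$. Then some $q$ with $\|q-p\|\le L$ satisfies $\dist(q,\cO(s))\ge\min\{\dist(p,\cO(s))+\mu L,\ R\}$.\done
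\end{lemma}

A convex combination of large gradients can vanish, so it is not enough for each scan to have its own escape direction. We take the direction from the obstacles at the time of the \emph{oldest} active scan. Obstacle motion can reduce the clearance that newer scans see in that direction. However, the old scan has already been charged for this motion through the term $va_k$ in \eqref{eq:h}, and it is still active. The two effects cancel.

\begin{lemma}[Common Escape Direction]\label{lem:escape}
Let Assumptions~\ref{ass:motion}, \ref{ass:scans}(b) and~\ref{ass:slope}, properties (P1)--(P3), and \eqref{eq:cond} with $L>\Delta/\mu$ hold. Suppose that $p\notin\cO(t)$, that all stored scans cover $p$, and that $0\le B(t,p)<\lambda$. Then there is $\xi$ with $\|\xi\|\le V$ and
\[
\partial_tB(t,p)+\nabla_pB(t,p)^\top\xi\ge mV-v-\kappa>0 .
\]
\end{lemma}
The proof is given in Appendix~\ref{app:escape}. The last lemma is a sensitivity result of a standard kind, proved in Appendix~\ref{app:qp} for completeness.

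\begin{lemma}[Regularity of the QP]\label{lem:qp}
Let $H$ be $C^2$. The set $G$ of points at which \eqref{eq:qp} is strictly feasible is relatively open in $[0,\infty)\times\cX$, and $\usafe$ is continuous on $G$. If $\cU$ is a box or a Euclidean ball, then $\usafe$ is locally Lipschitz on $G$.\done
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
The function $s\mapsto1-\psi(1-s/\lambda)$ is $C^2$ and has the sign of $s$. Its derivative is positive for $s<\lambda$. For $s\ge\lambda$ its value is $1$ and its derivative is $0$. The regularity of $H$ and \eqref{eq:cert} therefore follow from Lemma~\ref{lem:comp}. Where $B\ge\lambda$, the constraint in \eqref{eq:qp} reads $0\ge-\gamma$. It then holds strictly for every input, and $\usafe=\unom$. By Lemma~\ref{lem:comp}, this is the case when $\rho\ge D(t)+\lambda$. This proves part 1.

Let $x\in\cC(t)$ and $P(x)\notin\cO(t)$. The case $B\ge\lambda$ was just treated. If $0\le B<\lambda$, take $\xi$ from Lemma~\ref{lem:escape} and realize it by some $u\in\cU$, using Assumption~\ref{ass:act}. The chain rule gives $\dot H>0\ge-\gamma H$. Thus $(t,x)\in G$, and Lemma~\ref{lem:qp} completes part 2.

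The closed-loop vector field is continuous on $G$, so Peano's theorem gives a local solution. Consider any maximal solution, on $[0,t^*)$. It satisfies \eqref{eq:decay}, hence $H\ge0$ and $\rho\ge d$. By Lemma~\ref{lem:geom}(a), the protected point stays outside the obstacles. Thus $x(t)\in\cC(t)\cap\cS_d(t)$ and $(t,x(t))\in G$.

Suppose that $t^*<\infty$. The solution is also an open-loop solution for a measurable input in $\cU$. By Assumption~\ref{ass:act}, it has a limit $x^*\in\cX$ as $t\uparrow t^*$. Continuity gives $H(t^*,x^*)\ge0$, and Lemma~\ref{lem:geom}(a) on $[0,t^*]$ gives $P(x^*)\notin\cO(t^*)$. So $(t^*,x^*)\in G$ and the solution extends, a contradiction. For a box or a ball, the vector field is locally Lipschitz on $G$, which gives uniqueness.\done

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}
All obstacles in this proof are compact with empty interior. Hence $\partial\cO=\cO$, and Assumption~\ref{ass:motion} will hold with $v_o=v$.

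\emph{Part 1.} Let $k=\lfloor t/T\rfloor$ and $a=t-t_k$. The scans $X_0=\dots=X_k=\{0\}$ are consistent with both
\[
\cO_1(s)=\{0,\ (\delta+v(s-t_k)_+)e_1\}\quad\text{and}\quad
\cO_2(s)=\{-(\eta+v(s-t_k)_+)e_1\}.
\]
So $K(t)$ is the same for both. Soundness for $\cO_1$ excludes from $K(t)$ the points $be_1$ with $\delta+va<b<d+\delta+va$. For $\cO_2$, such a point has clearance $b+\eta+va$, which must therefore be less than $D$. Letting $b\uparrow d+\delta+va$ proves the claim.

\emph{A family of obstacles.} Let $U$ be the union of two closed balls of radius $\Lambda$ whose centers satisfy $\|c_+-c_-\|\le2\Lambda\sin\alpha$. Let $\cO$ be closed, with $\partial U\subseteq\cO\subseteq U$, and let every point of $U$ be within $d/2$ of $\cO$. We claim that $\cO$ satisfies Assumption~\ref{ass:slope} with $R=\infty$.

Indeed, a point $p$ with $\dist(p,\cO)\ge d$ lies outside $U$, where $\dist(\cdot,\cO)=\min_\pm\|\cdot-c_\pm\|-\Lambda$. If one center is strictly nearer, the slope is $1$. Otherwise, moving at unit speed away from the midpoint of the centers increases both distances at the rate
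\[
\Big(1-\frac{\|c_+-c_-\|^2}{4\|p-c_+\|^2}\Big)^{1/2}\ge\cos\alpha=\mu .
\]
Below we write $n_\pm:=\cos\alpha\,e_1\pm\sin\alpha\,e_2$.

\emph{Part 2.} We build a static corner whose samples contain two points that close in on the origin from a wider angle. Put $r:=d+\delta$. Since $v>0$ and $v>V\cos(\alpha+\varphi)$, we can choose $\theta\le\pi/2$ with $\alpha<\theta<\alpha+\varphi$ and $V\cos\theta<v$. Then $r\cos(\theta-\alpha)>d-\eta$, so some $\zeta\in(0,\delta)$ satisfies
\begin{equation}\label{eq:zeta}
(r-\zeta)\cos(\theta-\alpha)+\eta>d+\zeta .
\end{equation}
Next choose $t'\in(0,\zeta/v]$ and then $\eps_0\in(0,\zeta/2]$ so small that $r':=r+\eps_0-vt'$ satisfies
\begin{equation}\label{eq:trap}
r'^2+2r'Vt'\cos\theta+(Vt')^2<r^2 .
\end{equation}
This is possible because, at $\eps_0=0$, the left side is $r^2-2rt'(v-V\cos\theta)+O(t'^2)$. Define
\[
y_\pm(t):=-(r+\eps_0-v\min\{t,t'\})(\cos\theta\,e_1\pm\sin\theta\,e_2),\qquad
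z_\pm(t):=y_\pm(t)-\eta\, n_\pm .
\]
Let $U$ be the union of the balls of radius $\Lambda$ centered at
\[
c_\pm:=-\big((\Lambda+d+\zeta)^2-\Lambda^2\sin^2\alpha\big)^{1/2}e_1\mp\Lambda\sin\alpha\,e_2 .
\]
Both balls are at distance $d+\zeta$ from the origin. We fix $\Lambda$ large enough for the following two properties.

(i) The points $z_\pm(t)$ always lie in $U$. Indeed, as $\Lambda\to\infty$, the quantity $(\|p-c_\pm\|^2-\Lambda^2)/(2\Lambda)$ tends to $n_\pm^\top p+d+\zeta$ uniformly on compact sets. By \eqref{eq:zeta}, this limit is negative on the segment traced by $z_\pm$.

(ii) Every $p\in U$ is within $\delta-\zeta/2$ of $U':=\{y\in U:\|y\|\ge r+\eps_0\}$. To see this, let $p$ lie in one of the balls, with $\|p\|<r+\eps_0$. The ray from the origin through $p$ meets that ball in an interval of radii $[s_1,s_2]$, where $s_1\le\|p\|$ and $s_1s_2=(\Lambda+d+\zeta)^2-\Lambda^2$. For large $\Lambda$ this forces $s_2\ge r+\eps_0$. Moving outward along the ray therefore reaches $U'$ within the distance $r+\eps_0-(d+\zeta)\le\delta-\zeta/2$.

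Let $Y_0$ be a $\zeta/2$-net of $U'$, and let $F$ be a $d/2$-net of $U$. Set
\[
\cO(t):=\partial U\cup F\cup Y_0\cup\{z_+(t),z_-(t)\},\qquad
Y(t):=Y_0\cup\{y_+(t),y_-(t)\},\qquad X_k:=Y(t_k).
\]
By (i), $\cO(t)$ belongs to the family above, so Assumption~\ref{ass:slope} holds. By (ii), $Y_0$ comes within $\delta$ of every point of $\cO(t)$. Also $\|y_\pm-z_\pm\|=\eta$, and all points move at speed at most $v$. This is therefore a scenario, and $0\notin\cO(0)$.

Now take a sound certificate with margin $r+\eta+\eps_0$ at time $0$. The scan $X_0$ is also consistent with the static obstacle $\{y+\eta y/\|y\|:y\in Y(0)\}$. For that obstacle the origin has clearance at least $r+\eta+\eps_0$. Hence $0\in K(0)$.

For each $w$ with $\|w\|\le\delta$, all the scans are consistent with the obstacle $Y(t)\cup(Y(t)+w)$. Soundness for all these obstacles gives
\[
K(t)\subseteq\{p:\dist(p,Y(t))\ge d+\delta=r\}.
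\]
If $\|p\|\le Vt'$, the average of the two numbers $\|p-y_\pm(t')\|^2$ is at most the left side of \eqref{eq:trap}. So $p\notin K(t')$. No $V$-Lipschitz curve from the origin is in $K(t')$ at time $t'$, and the certificate is not viable.

\emph{Part 3.} Fix $t'>D/(v-\mu V)$ and $p_0:=(D/\mu)e_1$. For $\Lambda>vt'$, let $c_\pm(t):=-(\Lambda-v\min\{t,t'\})n_\pm$. Let $Z$ be the sphere of radius $\Lambda$ about the origin together with a $d/2$-net of the ball it bounds. Set
\[
\cO(t):=(c_+(t)+Z)\cup(c_-(t)+Z).
\]
These obstacles move at speed at most $v$ and belong to the family above. At time $0$ the two balls lie in the respective half-spaces $n_\pm^\top p\le0$, so $\dist(p_0,\cO(0))\ge D$.

Every $p$ with $\|p-p_0\|\le Vt'$ satisfies
\[
\min_\pm n_\pm^\top p\le\mu\, e_1^\top p\le D+\mu Vt'<vt' .
\]
On this compact set, $(\|p-c_\pm(t')\|^2-\Lambda^2)/(2\Lambda)$ tends uniformly to $n_\pm^\top p-vt'$ as $\Lambda\to\infty$. For large $\Lambda$, every such $p$ thus lies in one of the two balls at time $t'$. Hence $\rho(t',p)\le d/2$.\done

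\begin{remark}
Parts 1 and 2 are worst-case statements over the obstacle class of \cite{source}, which includes thin and point-like obstacles. They do not exclude better certificates that are required to be sound only for a smaller class.\done
\end{remark}

\section{Numerical Example}\label{sec:example}
We evaluate the conditions for the unicycle of \cite{source}. No simulation is involved. The input set is a box, with forward speed at most $1$~m/s and turn rate at most $6$~rad/s in absolute value. The look-ahead distance is $0.15$~m, so $V=0.9$~m/s and $\bar V=\sqrt{1.81}$~m/s. As in \cite{source}, let $d=0.45$~m, $v=0.19$~m/s, $T=0.12$~s and $\eta=0$. We take $\eps=0.002$~m and $\sigma=0.01$~s.

With the grid used in \cite{source}, $\delta\approx0.283$~m. The barrier of \cite{source} certifies a point only if it is at least $d+\delta+v\tau_M\approx0.89$~m from some stored scan. By \eqref{eq:sandwich} and \eqref{eq:max}, Algorithm~\ref{alg} certifies every point that is at least $d+\delta+v(T+\sigma)+2\eps\approx0.76$~m from the reference scan.

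Now take a finer sensor, with $\delta=0.02$~m, and allow right-angled inner corners, so that $\mu=1/\sqrt2$. The critical obstacle speed is $V\cos(\alpha+\varphi)\approx0.43$~m/s. Choose $L=0.2$~m, $\lambda=0.03$~m, $\kappa=0.2$~m/s and $\tau=0.27$~s. Then $\Delta=0.026$~m, $m>0.435$, and
\[
\sigma+T+\Delta/\kappa=0.26<\tau,\qquad mV>0.391>v+\kappa,\qquad \bar V\tau<0.37<d .
\]
Theorem~\ref{thm:main} applies as soon as $R\ge0.70$~m. The nominal input is unchanged at clearances above $0.56$~m. Corollary~\ref{cor:onboard} applies to an onboard sensor of range $R_s\ge1.06$~m.

\section{Conclusions}
We constructed a $C^2$ barrier from noisy scans of moving obstacles whose worst-case margin is optimal up to arbitrarily small tolerances. For velocity-actuated robots and obstacles with slope at least $\mu$ on a wide enough band, its QP is strictly feasible when $v/V<\cos(\alpha+\varphi)$. No sound certificate of nearly optimal margin is viable above this ratio. With short memory and sufficient range, scans of the visible boundary are enough. The sharp threshold for a narrow band, and feasibility for acceleration-limited robots, remain open.

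\appendices

\section{Proof of Proposition~\ref{prop:tuning}}\label{app:tuning}
Let $\sigma':=\min\{\sigma,6\eps/V\}$, and set $\chi(a):=\eps\psi(\sigma'/a-1)$ on $(0,\sigma+T]$. If $\chi(a)\ge\eps$, then $a\le\sigma'/2$ and
\[
-\chi'(a)=3\eps(\sigma'/a-1)^2\sigma'/a^2\ge12\eps/\sigma'\ge2V .
\]
Next pick $\bar a\in(\sigma+T+\Delta/\kappa,\tau)$. Rounding the corner of $\kappa(a-\sigma-T)_+$ gives a $C^2$ function that vanishes up to $\sigma+T$, has slope in $[0,\kappa]$, and exceeds $\Delta$ at $\bar a$. On $[\sigma+T,\tau)$, let $\chi$ be this function plus $\psi((a-\bar a)/(\tau-a))$. Then (P1)--(P3) hold.

\emph{Case 1.} Put $r:=d+\delta$, and let $m_0(L)$ be the value of $m$ at $\eps=0$. At $\eps=0$ we have $r+\nu L=r\cos\varphi+L\cos\alpha>0$, so
\[
m_0(L)=\frac{(r+\nu L)^2-r^2-L^2}{2rL}
=\cos\alpha\cos\varphi-\frac{r\sin^2\varphi}{2L}-\frac{L\sin^2\alpha}{2r}.
\]
The supremum over $L>0$ is $\cos(\alpha+\varphi)$. It is attained at $L=r\sin\varphi/\sin\alpha$ if $\alpha>0$, and approached as $L\to\infty$ if $\alpha=0$. Fix $L$ with $Vm_0(L)>v$. Then $m_0(L)>0$, which forces $\nu>0$, that is, $\mu L>\delta+\eta$. Set
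\[
\kappa:=\tfrac12(Vm_0(L)-v),\qquad \tau:=2T+(\delta+\eta)/\kappa,
\]
and take any $R_0>d+\delta+\eta+\mu L+v\tau$. All required inequalities are strict at $\eps=\sigma=\lambda=0$. They persist for small positive values.

\emph{Case 2.} Fix $L,\kappa>0$ with $d+\mu L<R$ and $V(\mu-L/(2d))>v+\kappa$. Set $\tau:=2(\sigma+T+\Delta/\kappa)$. We have $m\ge\mu-\Delta/L-L/(2d)$ and $\Delta\le2\delta+3\eps$. All inequalities therefore hold when $\delta,T,\eps,\sigma,\lambda$ are small.\done

\section{Proof of Lemma~\ref{lem:scan}}\label{app:scan}
Drop the index $k$, and put $Q:=r^2$ and $s:=\dist(p,X)$. The argument of the logarithm in \eqref{eq:r} lies between $e^{-\beta s^2}/(2N)$ and $e^{-\beta s^2}/2$. Hence $s^2<Q(p)\le s^2+\eps^2$. This gives \eqref{eq:sandwich} and the smoothness of $r$. The function
\[
Q(p)-\|p\|^2=-\frac1\beta\log\Big(\frac1{2N}\sum_ie^{2\beta p_i^\top p-\beta\|p_i\|^2}\Big)
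\]
is concave, because log-sum-exp is convex. Its tangent inequality at $p$ is \eqref{eq:semi}. Taking $q=p-r(p)\nabla r(p)$ in \eqref{eq:semi} gives $0\le r(p)^2(1-\|\nabla r(p)\|^2)$.\done

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}
Let $\bar h:=\max_kh_k$. As a function of $B$, the left side of \eqref{eq:B} is continuous. It vanishes for $B\ge\bar h$, has negative derivative for $B<\bar h$, and is at least $1$ at $B=\bar h-\eps$. So the solution is unique and satisfies \eqref{eq:max}.

By (P1), $h_k\to-\infty$ locally uniformly in $p$ as $a_k\uparrow\tau$, and also as $a_k\downarrow0$ if $k\ge1$. Each summand, extended by zero outside the lifetime of its scan, is thus $C^2$ in $(t,p,B)$ for $t\ge0$. The sum is locally finite. The implicit function theorem shows that $B$ is $C^2$, with
\[
(\partial_tB,\nabla_pB)=\sum_k\vartheta_k(\partial_th_k,\nabla_ph_k),\qquad
\vartheta_k:=\frac{(h_k-B)_+^2}{\sum_j(h_j-B)_+^2}.
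\]
The reference scan has zero penalty, so \eqref{eq:max} and \eqref{eq:low} give
\begin{equation}\label{eq:ref}
B\ge h_{k_\star}-\eps>\rho(t_{k_\star},p)-(d+\delta+\eta+2\eps)-va_\star .
\end{equation}
Since $\rho(t_{k_\star},p)\ge\rho(t,p)-va_\star$, we obtain $B>\rho(t,p)-D(t)$. If all stored scans cover $p$, then \eqref{eq:up} and $\rho(t_k,p)\le\rho(t,p)+va_k$ give $B<\bar h\le\rho(t,p)-d$.\done

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}
(a) The function $s\mapsto\dist(p(s),\cO(s))$ is continuous by Assumption~\ref{ass:motion}. It equals $0$ when $p(s)\in\cO(s)$, and it equals $\rho(s,p(s))\ge d$ otherwise. On an interval it cannot take both kinds of values.

(b) Put $\phi:=\dist(\cdot,\cO(s))$ and fix $\mu'\in(0,\mu)$. Let $q$ maximize $\phi(q)-\mu'\|q-p\|$ over $\|q-p\|\le L$. Then
\[
\phi(q)\ge\phi(p)+\mu'\|q-p\|\ge d .
\]
If $\|q-p\|<L$, maximality gives $\phi(q')-\phi(q)\le\mu'\|q'-q\|$ for all $q'$ near $q$. The slope at $q$ is then less than $\mu$, so $\phi(q)\ge R$. In either case, the maximum of $\phi$ on the ball is at least $\min\{\phi(p)+\mu'L,R\}$. Let $\mu'\uparrow\mu$.\done

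\section{Proof of Lemma~\ref{lem:escape}}\label{app:escape}
Here $B$ and $h_k$ are evaluated at $(t,p)$, and $\chi_k$ and $\chi_k'$ at $a_k$. By \eqref{eq:max}, every active scan satisfies $B<h_k\le B+\eps$. Note that $0<\nu<1$ and $0<m<1$.

\emph{Step 1: active scans of age at least $\sigma$ have $\chi_k\le\Delta$.}
Suppose that such a scan has $\chi_k>0$. Then $a_k>\sigma+T>a_\star$, so $\rho(t_k,p)\le\rho(t_{k_\star},p)+v(a_k-a_\star)$. By \eqref{eq:up},
\[
B<h_k\le\rho(t_{k_\star},p)-d-va_\star-\chi_k .
\]
Comparison with \eqref{eq:ref} gives $\chi_k<\delta+\eta+2\eps<\Delta$.

\emph{Step 2: choice of the direction.}
Let $i$ be the oldest active scan. Put $\bar\chi:=\chi_i$ if $a_i\ge\sigma$, and $\bar\chi:=0$ otherwise. Define
\[
y:=B+d+va_i+\bar\chi .
\]
By \eqref{eq:up}, $\rho(t_i,p)\ge y$. Hence $\rho(s,p)\ge y-va_i\ge d$ for all $s\in[t_i,t]$. Lemma~\ref{lem:geom}(a) gives $p\notin\cO(t_i)$, so $\dist(p,\cO(t_i))\ge y\ge d$. By Step 1 and \eqref{eq:cond}, $y+\mu L\le R$. Lemma~\ref{lem:geom}(b) thus provides a point $q$ with
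\begin{equation}\label{eq:q}
\|q-p\|\le L,\qquad \rho(t_i,q)\ge y+\mu L .
\end{equation}
Set $\xi:=V(q-p)/L$. By Lemma~\ref{lem:comp}, it suffices to show that every active scan $j$ satisfies
\begin{equation}\label{eq:goal}
\partial_th_j+\nabla_ph_j^\top\xi=-v-\chi_j'+\nabla r_j(p)^\top\xi\ge mV-v-\kappa .
\end{equation}

\emph{Step 3: scans with $a_j<\sigma$ and $\chi_j\ge\eps$.}
Such a scan has $j\ge1$. By (P2) and $\|\nabla r_j\|\le1$, the left side of \eqref{eq:goal} is at least $-v+2V-V=V-v$. This is enough because $m<1$.

\emph{Step 4: all other active scans.}
We first note that
\begin{equation}\label{eq:pen}
\chi_j\le\bar\chi+\eps,\qquad \chi_j'\le\kappa .
\end{equation}
If $a_j<\sigma$, this holds because $\chi_j<\eps$ and $\chi_j'\le0$. If $a_j\ge\sigma$, then $a_i\ge a_j$ and (P1) give $\chi_j\le\bar\chi$, while Step 1 and (P3) give $\chi_j'\le\kappa$.

Since $t_j-t_i=a_i-a_j\ge0$, inequalities \eqref{eq:low} and \eqref{eq:q} give
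\[
r_j(q)\ge\rho(t_i,q)-v(a_i-a_j)-\eta\ge B+d+va_j+\bar\chi+\mu L-\eta .
\]
On the other hand, \eqref{eq:h}, \eqref{eq:pen} and $0\le B<h_j\le B+\eps$ give
\[
d+\delta<r_j(p)\le B+d+va_j+\bar\chi+\delta+3\eps .
\]
Subtracting, we find $r_j(q)\ge r_j(p)+\mu L-\Delta=r_j(p)+\nu L$. Inserting this into \eqref{eq:semi} and using $\|q-p\|\le L$ yields
\[
\frac{\nabla r_j(p)^\top(q-p)}{L}\ge\nu-\frac{(1-\nu^2)L}{2r_j(p)}\ge m .
\]
Thus $\nabla r_j(p)^\top\xi\ge mV$. With \eqref{eq:pen}, this proves \eqref{eq:goal}.\done

\section{Proof of Lemma~\ref{lem:qp}}\label{app:qp}
Write $z=(t,x)$ and write the constraint as $c(z)^\top u\ge b(z)$. The functions $b$ and $c$ are locally Lipschitz, so $G$ is relatively open. Fix $z_0\in G$ and a strictly feasible input $\bar u$ at $z_0$.

Let $z_i\to z_0$, and let $u$ be a limit point of $\usafe(z_i)$. Then $u$ is feasible at $z_0$. For $\theta\in(0,1]$, the input $(1-\theta)\usafe(z_0)+\theta\bar u$ is feasible at $z_i$ for all large $i$. Its cost at $z_0$ is therefore at least that of $u$. Letting $\theta\downarrow0$ and using uniqueness of the minimizer gives $u=\usafe(z_0)$. Since $\cU$ is compact, continuity follows.

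Now let $\cU$ be a box or a ball. For $s\ge0$, let $u(z,s)$ be the projection of $\unom(z)+sc(z)$ onto $\cU$. It minimizes $\frac12\|u-\unom\|^2-sc^\top u$ over $\cU$. Put
\[
\Phi(z,s):=c(z)^\top u(z,s)-b(z).
\]
Both $u(z,s)$ and $\Phi$ are locally Lipschitz.

The function $\Phi(z,\cdot)$ is concave, because $\unom\in\cU$. For a box, each coordinate contributes the minimum of an affine function of $s$ and a constant. For a ball, the case $c=0$ is trivial. Otherwise, translate and rescale to the unit ball with $\|c\|=1$. Let $w$ be the norm of the part of $\unom$ orthogonal to $c$, and let $y:=c^\top\unom+s$. Then $c^\top u(z,s)$ equals $y$ until $y=\sqrt{1-w^2}$, and equals $y/\sqrt{y^2+w^2}$ afterwards. The derivative $w^2/(y^2+w^2)^{3/2}$ of the second piece is at most $1$ and nonincreasing, which proves concavity.

Comparison with $\bar u$ gives $\Phi(z,s)\ge c^\top\bar u-b-(\operatorname{diam}\cU)^2/(2s)$. So there are $\bar s,\Phi_0>0$ with $\Phi(z,\bar s)\ge\Phi_0$ for all $z$ near $z_0$. Let $s(z)\in[0,\bar s]$ be the least $s$ with $\Phi(z,s)\ge0$. Then $s(z)\Phi(z,s(z))=0$, so $s(z)$ is a Lagrange multiplier and $\usafe(z)=u(z,s(z))$.

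Take $z,z'$ near $z_0$ with $s(z')>s(z)$. Then $\Phi(z',s(z'))=0$, and concavity gives
\[
\frac{\Phi_0}{\bar s}\big(s(z')-s(z)\big)\le\Phi(z,s(z'))=\Phi(z,s(z'))-\Phi(z',s(z'))\le C\|z-z'\|
\]
for a constant $C$. Hence $s(\cdot)$ and $\usafe$ are Lipschitz near $z_0$.\done

\section{Proof of Corollary~\ref{cor:onboard}}\label{app:onboard}
The regularity of $H$ does not use coverage. We first show that certification and feasibility hold at every $(t,p)$ satisfying
\begin{equation}\label{eq:near}
\|p-o_k\|<d\le\dist(o_k,\cO(t_k))\qquad\text{for all }k\in\cI(t).
\end{equation}
For such $k$ we have $p\notin\cO(t_k)$. Let $y$ be a point of $\cO(t_k)$ nearest to $p$, so that $y\in\partial\cO(t_k)$. Put $w:=(y-o_k)/\|y-o_k\|$. The function $s\mapsto\|o_k+sw-p\|$ is strictly increasing for $s\ge d$, because $w^\top(p-o_k)<d$. Every obstacle point on this ray has $s\ge d$. An obstacle point on $[o_k,y)$ would therefore be nearer to $p$ than $y$ is. So $y$ is not occluded.

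Suppose first that $\rho(t_k,p)\le R_s-d$ for all stored $k$. Then these nearest points are also within range, hence visible. All stored scans cover $p$, and Lemmas~\ref{lem:comp} and~\ref{lem:escape} apply at $(t,p)$.

Otherwise, $\rho(t,p)>R_s-d-v\tau\ge D(t)+\lambda>d$. If the reference scan is nonempty, \eqref{eq:ref} gives $B(t,p)>\lambda$. If it is empty, then $B\ge R_s-(d+\delta+2\eps)-va_\star>\lambda$.

In both cases, at any state with $P(x)=p$, the inequality $H(t,x)\ge0$ implies $\rho(t,p)\ge d$. If also $p\notin\cO(t)$, it implies strict feasibility.

We conclude by induction on $k$. Suppose that the solution exists and lies in $\cC(t)\cap\cS_d(t)$ up to time $t_k$. Then $\dist(o_j,\cO(t_j))\ge d$ for $j\le k$. On $[t_k,t_{k+1}]$, the barrier depends only on $X_0,\dots,X_k$. Any continuation on this interval satisfies $\|P(x(t))-o_j\|\le\bar Va_j<d$ for all $j\in\cI(t)$. So \eqref{eq:near} holds along it, including at a finite endpoint. The proof of part 3 of Theorem~\ref{thm:main} uses certification and feasibility only at such points. It therefore applies on $[t_k,t_{k+1}]$, which completes the induction.\done

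\begin{thebibliography}{99}
\bibitem{source} D.~Zarabini, S.~Di~Gregorio, and G.~Notarstefano, ``Distance-certified safe control in unknown environments via spatio-temporal composition of Gaussian processes,'' arXiv:2611.19025, 2026.
\bibitem{ames} A.~D.~Ames, X.~Xu, J.~W.~Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.
\bibitem{safari} A.~Safari and J.~B.~Hoagg, ``Time-varying soft-maximum barrier functions for safety in unmapped and dynamic environments,'' arXiv:2409.01458, 2024.
\bibitem{alan} A.~Alan and B.~De~Schutter, ``Uniform feasibility for smoothed backup control barrier functions,'' arXiv:2511.13499, 2025.
\bibitem{kim} T.~Kim, H.~K.~Park, R.~Wada, N.~Atanasov, S.~Koga, and D.~Panagou, ``OcclusionCBF: Backup control barrier functions for safe navigation among hidden dynamic obstacles,'' arXiv:2609.06342, 2026.
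\bibitem{wu} S.~Wu, T.~Liu, J.~Ding, Y.~Li, T.~Chai, and Z.-P.~Jiang, ``Safety-critical output-feedback control of mobile robots with finite-range, set-valued obstacle measurements,'' arXiv:2611.36836, 2026.
\bibitem{berkane} S.~Berkane, ``Navigation in unknown environments using safety velocity cones,'' arXiv:2007.06649, 2020.
\bibitem{matveev} A.~S.~Matveev, M.~C.~Hoy, and A.~V.~Savkin, ``Reactive kinematic navigation among moving and deforming obstacles with global proofs,'' arXiv:1403.4929, 2014.
\bibitem{ccl} F.~Chazal, D.~Cohen-Steiner, and A.~Lieutier, ``A sampling theory for compact sets in Euclidean space,'' \emph{Discrete Comput. Geom.}, vol.~41, pp.~461--479, 2009.
\bibitem{lw} A.~Lieutier and M.~Wintraecken, ``Hausdorff and Gromov-Hausdorff stable subsets of the medial axis,'' arXiv:2303.04014, 2023.
\bibitem{attali} D.~Attali et al., ``Tight bounds for the learning of homotopy \`a la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds,'' in \emph{Proc. Symp. Computational Geometry}, 2024.
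\bibitem{molnar} T.~G.~Molnar and A.~D.~Ames, ``Composing control barrier functions for complex safety specifications,'' arXiv:2309.06647, 2023.
\bibitem{loggpis} L.~Wu, K.~M.~B.~Lee, L.~Liu, and T.~Vidal-Calleja, ``Faithful Euclidean distance field from log-Gaussian process implicit surfaces,'' \emph{IEEE Robot. Autom. Lett.}, vol.~6, no.~2, 2021.
\bibitem{entmax} B.~Peters, V.~Niculae, and A.~F.~T.~Martins, ``Sparse sequence-to-sequence models,'' in \emph{Proc. ACL}, 2019.
\end{thebibliography}

\end{document}
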